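# Spurious solutions of a nonlinear model and their selection by Newton–Jarratt-like methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The central difference system for $t''+a^2(t')^2+1=0$, $t(0)=t(1)=0$, is a common test for iterative solvers. We determine all its real zeros on every mesh of at least five intervals. There are at most four. For $0<a<\pi$ and fine meshes there are exactly four, and three of them converge to solutions with wrong boundary values. Whenever there are four, every Newton–Jarratt-like method of Sharma and Kumar converges to a spurious zero from any constant vector with entries at least $4/a^2$. We then treat the same scheme on the unit cube in $\mathbb R^d$, with $0<a<\pi\sqrt d$. For $d=2$, every limit of real zeros satisfies the differential equation inside the square. For all sufficiently large $d$, the limits are precisely the nonnegative supersolutions.

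**Keywords** Systems of nonlinear equations · Iterative methods · Spurious solutions · Central differences

**Mathematics Subject Classification** 65H10 · 65L12 · 65N06

## 1 Introduction

Iterative methods for nonlinear systems are often tested on discretized boundary value problems. Sharma and Kumar (2022) constructed methods of order $2q+1$ with a frozen inverse operator. In their Example 5 they applied them to central differences for the case $d=1$ of

$$\Delta t+a^2|\nabla t|^2+1=0\ \text{ in }\Omega=(0,1)^d,\qquad t=0\ \text{ on }\partial\Omega. \tag{1}$$

For $a=2$ they report a vector with entries between $0.9584$ and $1.0976$. It is a zero of the difference system, yet the solution of (1) never exceeds $0.154$. This raises the question studied here: *which functions are limits of real zeros of this system, and which zero do the methods select?*

Spurious solutions of difference equations have a long history (Gaines 1974; Beyn and Doedel 1981; Bigge and Bohl 1985). They are excluded by mesh-independent bounds on the solution and its difference quotients (Gaines 1974; Thompson and Tisdell 2003), or by monotonicity and stability of the scheme (Barles and Souganidis 1991). Neither criterion applies here.

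The closest work known to us is that of Newman and Bray (1996) on the discrete Kardar–Parisi–Zhang equation. For our one-dimensional system without forcing, they found a constant spurious zero and described the task of finding all zeros as extremely difficult. Theorem 1 settles that problem for every constant nonnegative forcing.

In one dimension only the boundary values can be wrong, and in two dimensions the differential equation still holds in the limit. Our main result, Theorem 5, shows that this fails completely in high dimension. For example, if $d$ is large and $2a^2<d\pi^2$, the scheme for (1) has zeros converging to the solution of the problem with forcing $2$ in place of $1$. This differs from the known nonuniqueness of unbounded weak solutions (Abdellaoui et al. 2006), which still satisfy the equation.

Section 2 fixes notation. Section 3 treats one dimension and the iterative methods, and Sect. 4 treats higher dimensions. Section 5 returns to the published example, and Sect. 6 concludes.

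## 2 Basic definitions

### 2.1 Difference system

For a function $u$ on $\mathbb Z^d$, put

$$\delta_iu(x)=u(x+e_i)-u(x-e_i),\qquad \Delta_iu(x)=u(x+e_i)-2u(x)+u(x-e_i).$$

Let $\delta=(\delta_1,\dots,\delta_d)$, $\Delta=\sum_i\Delta_i$ and $|\nabla u|^2(x)=\sum_{y\sim x}(u(y)-u(x))^2$. Then

$$2|\nabla u|^2=|\delta u|^2+\sum_i(\Delta_iu)^2. \tag{2}$$

For functions on $\Omega$, the symbols $\Delta$ and $\nabla$ keep their usual meaning.

Let $h=1/n$ and $D_n=\{1,\dots,n-1\}^d$. With $u=a^2t/4$ and $\varepsilon=a^2h^2/4$, the central difference system for (1) is

$$E(u):=\Delta u+|\delta u|^2+\varepsilon=0\ \text{ in }D_n,\qquad u=0\ \text{ off }D_n. \tag{3}$$

A *zero* is a real solution of (3). When $d=1$ we also allow $\varepsilon=0$. The differential equation becomes

$$\Delta U+4|\nabla U|^2+a^2/4=0. \tag{4}$$

The substitution $v=e^{4U}$ turns (4) into $\Delta v+a^2v=0$. Hence (1) has exactly one classical solution when $0<a<\pi\sqrt d$.

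### 2.2 Limits and supersolutions

We identify a grid function $u$ with the step function $y\mapsto u(\lfloor ny\rfloor)$ on $\Omega$. A *limit of zeros* is an $L^1_{\rm loc}(\Omega)$ limit of zeros along some sequence $n\to\infty$, with $a$ fixed. A *supersolution* is a function $U\in H^1_{\rm loc}(\Omega)$ satisfying $-\Delta U\ge4|\nabla U|^2+a^2/4$ in the sense of distributions.

### 2.3 Newton–Jarratt-like methods

For a system $F=0$ and $q\ge1$, the iteration of Sharma and Kumar (2022) is $M_q(z)=w^{(q)}$, where

$$\begin{aligned}
w&=z-\tfrac23F'(z)^{-1}F(z),\qquad Q=F'(z)^{-1}F'(w),\\
w^{(1)}&=w-\tfrac1{12}(13I-9Q)F'(z)^{-1}F(z),\\
w^{(j+1)}&=w^{(j)}-\tfrac12(5I-3Q)F'(z)^{-1}F(w^{(j)}).
\end{aligned} \tag{5}$$

Its order at a nonsingular zero of a smooth system is at least $2q+1$. It is invariant under invertible affine changes of the unknowns and invertible linear changes of the equations.

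## 3 The basic model

In this section $d=1$. We call $u$ *symmetric* if $u_k=u_{n-k}$ for all $k$.

### 3.1 Number of zeros

**Theorem 1** *Let $n\ge5$. There are numbers $0\le\varepsilon_n'<\varepsilon_n$, with $\varepsilon_n'>0$ exactly when $n\ge9$, such that (3) has*

- *four zeros if $0\le\varepsilon<\varepsilon_n'$;*
- *two zeros if $\varepsilon_n'\le\varepsilon<\varepsilon_n$;*
- *one zero if $\varepsilon=\varepsilon_n$, and none if $\varepsilon>\varepsilon_n$.*

*For $\varepsilon<\varepsilon_n$ exactly two zeros $u^-,u^+$ are symmetric, and $u_k^+-u_k^-=2u_2^+-1>0$ for $1\le k\le n-1$.*

*Proof* *Step 1: reduction to one variable.* Put $p_k=u_k-u_{k-1}$, $s_k=p_k+p_{k+1}$ and $\rho=1/8-\varepsilon/2$. The $k$th equation is $p_k-p_{k+1}=s_k^2+\varepsilon$. It is equivalent to each of

$$(s_k+\tfrac12)^2=2(\rho+p_k),\qquad (s_k-\tfrac12)^2=2(\rho-p_{k+1}). \tag{6}$$

Thus $|p_k|\le\rho$ for $2\le k\le n-1$. For $2\le k\le n-2$ this gives $|s_k|\le1/4$, and so

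$$p_{k+1}=T(p_k),\qquad T(\xi)=-\xi-\tfrac12+\sqrt{2(\rho+\xi)}.$$

On $[-\rho,\rho]$ the map $T$ is strictly increasing and concave, and $T(\xi)\le\xi$.

Call an orbit $p_2,\dots,p_{n-1}$ of $T$ in $[-\rho,\rho]$ a *core*. The initial values $\xi=p_2$ of cores form an interval $K=[\xi_-,\rho]$, possibly empty. Each $p_k(\xi)$ is strictly increasing and concave on $K$.

The reflection $p_k\mapsto-p_{n+1-k}$ preserves cores. Hence $\bar\xi:=-p_{n-1}(\xi)$ defines a decreasing involution of $K$. If $K$ is nonempty, it has a unique fixed point $\xi_0$.

Let $R(\xi)=\sqrt{2(\rho-\xi)}$ and $S=\sum_{k=3}^{n-2}p_k$. Write $u_2=\frac12+r$ and $u_{n-2}=\frac12+r'$. By (6), zeros correspond bijectively to triples $(\xi,r,r')$ with

$$\xi\in K,\qquad r=\pm R(\xi),\qquad r'=\pm R(\bar\xi),\qquad r-r'+S(\xi)=0. \tag{7}$$

Since $S(\bar\xi)=-S(\xi)$, the triples with $\xi=\xi_0$ are given by $r=r'=\pm R(\xi_0)$. These are the symmetric zeros $u^\pm$, and they differ by the constant $2R(\xi_0)=2u_2^+-1$. The other zeros occur in mirror pairs.

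*Step 2: a monotone quantity.* Put

$$\sigma_j=s_j(\xi)+s_j(\bar\xi),\qquad m_j=\frac{1-\sigma_j}{1+\sigma_j},\qquad H=\sum_{k=3}^{n-2}\prod_{j=2}^{k-1}m_j>0. \tag{8}$$

Subtracting the equations for the two cores gives

$$p_{j+1}(\xi)-p_{j+1}(\bar\xi)=m_j\big(p_j(\xi)-p_j(\bar\xi)\big).$$

Therefore $S=(\xi-\bar\xi)H/2=(r'^2-r^2)H/4$, and the last equation in (7) becomes

$$(r-r')\big(4-(r+r')H(\xi)\big)=0. \tag{9}$$

As $m_{n-j}=1/m_j$, the terms $k$ and $n+1-k$ of $H$ are equal. So $H$ is a sum of products of factors $m_j$ with $j<n/2$.

We have $\sigma_j=g_j+g_{j+1}$, where $g_k=p_k-p_{n+1-k}$. For $k\le(n+1)/2$, the function $g_k=p_k-T^{n+1-2k}(p_k)$ is convex in the coordinate $p_k$, and $g_k(\bar\xi)=g_k(\xi)$. If $\xi_0\le\xi<\zeta$, then $\xi$ lies between $\bar\zeta$ and $\zeta$, whence $g_k(\xi)\le g_k(\zeta)$. Thus $H$ is nonincreasing on $[\xi_0,\rho]$.

The same reasoning applies to the strictly concave function $R(\xi)+R(\bar\xi)$. Consequently

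$$\Phi(\xi)=\big(R(\xi)+R(\bar\xi)\big)H(\xi)$$

is strictly decreasing on $[\xi_0,\rho]$.

*Step 3: counting mirror pairs.* Suppose $\xi_0<\rho$, and consider zeros with $\xi>\xi_0$. Then $|r'|>|r|$, so (9) forces $r'=R(\bar\xi)$.

Zeros with $r>0$ correspond to solutions of $\Phi=4$ in $(\xi_0,\rho)$. There is one if $\Phi(\rho)<4<\Phi(\xi_0)$, and none otherwise.

Zeros with $r\le0$ correspond to solutions of $\Psi(\bar\xi)=0$, where $\Psi(\zeta)=S(\zeta)+R(\zeta)+R(\bar\zeta)$. This function is concave, with

$$\Psi(\xi_0)>0,\qquad \Psi(\xi_-)=R(\xi_-)\big(1-\Phi(\rho)/4\big).$$

So there is one such zero if $\Phi(\rho)\ge4$, and none otherwise.

Altogether there is exactly one mirror pair if $\Phi(\xi_0)>4$, and none otherwise.

*Step 4: dependence on $\varepsilon$.* The symmetric core has $p_{(n+1)/2}=0$ for odd $n$, and $p_{n/2}=\varepsilon/2$ for even $n$. By (6), it is continued outward by

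$$p_k=\tfrac12-p_{k+1}-R(p_{k+1}). \tag{10}$$

It exists exactly when this recursion reaches $k=2$ without exceeding $\rho$. The right side of (10) increases with $p_{k+1}$ and with $\varepsilon$. Hence cores exist precisely for $\varepsilon$ in an interval $[0,\varepsilon_n]$, with $\varepsilon_n>0$.

On this interval $R(\xi_0)$ decreases strictly and continuously from $1/2$. It vanishes at $\varepsilon_n$, since otherwise the core would persist for larger $\varepsilon$. Also $H(\xi_0)$ is nonincreasing. Thus $\Phi(\xi_0)$ decreases strictly from $n-4$ to $0$, and the theorem follows. ∎

For $\varepsilon=0$, the borderline case $n=8$ agrees with the zero eigenvalue computed by Newman and Bray (1996) for seven sites.

### 3.2 Limits of the zeros

**Theorem 2** *Let $0<a<\pi$. For large $n$ there are exactly four zeros. They can be labelled $u^{\alpha\beta}$, $\alpha,\beta\in\{0,1\}$, so that*

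$$\max_{0<k<n}|u_k^{\alpha\beta}-U^{\alpha\beta}(kh)|\to0,$$

*where $U^{\alpha\beta}$ solves (4) with $U(0)=\alpha$ and $U(1)=\beta$. Moreover $u^{00}=u^-$ and $u^{11}=u^+$.*

*Proof* For $1-\frac\pi{2a}<\theta<\frac\pi{2a}$, the function $P_\theta(y)=\frac a4\tan(a(\theta-y))$ solves $P'=-4P^2-a^2/4$ on $[0,1]$. We have

$$T(hP)/h=P-h(4P^2+a^2/4)+O(h^2).$$

By the discrete Gronwall inequality, the orbit of $\xi=hP_\theta(0)$ satisfies $p_k=hP_\theta(kh)+O(h^2)$, locally uniformly in $\theta$. In particular it is a core for large $n$.

Take $r=(2\alpha-1)R(\xi)$ and $r'=(2\beta-1)R(\bar\xi)$. Then

$$r-r'+S(\xi)\to\alpha-\beta+\frac14\log\frac{\cos(a(1-\theta))}{\cos(a\theta)}.$$

The limit increases strictly from $-\infty$ to $\infty$ with $\theta$. The intermediate value theorem gives a solution of (7) with the required limit for each pair $(\alpha,\beta)$. By Theorem 1 there are no other zeros, and the two with $\alpha=\beta$ must be the symmetric ones. ∎

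In the original variable, the false boundary value is $t=4/a^2$.

### 3.3 The zero selected by the methods

The next proof uses monotone iteration, in the spirit of Ortega and Rheinboldt (1970, Chap. 13).

**Theorem 3** *Let $n\ge9$, $0\le\varepsilon<\varepsilon_n'$ and $q\ge1$. Apply $M_q$ to (3), starting from $(c,\dots,c)$ with $c\ge1$ or $c\le0$. The iteration is well defined. It converges to $u^+$ if $c\ge1$ and to $u^-$ if $c\le0$, with order at least $2q+1$.*

*Proof* First restrict the system to symmetric vectors. Use the coordinates $z_k=p_k$ for $2\le k\le n/2$, together with $z_1=c-u_2$ if $c\ge1$, or $z_1=u_2-c$ if $c\le0$. The initial vector is $z=0$.

Summing the equations from the centre outward expresses $z_k$, $k\ge2$, as a nonnegative constant plus $\sum_{k\le j<n/2}s_j^2$. The first equation is

$$|2c-1|z_1=c^2-c+\varepsilon+2z_2+z_1^2.$$

After substituting for $z_2$, the system reads $F(z)=z-b-B(z,z)=0$. Here $b\ge0$, and $B$ is a symmetric bilinear map with nonnegative coefficients.

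Its solutions are $u^\pm$. The componentwise smaller one, $z^*\ge0$, is the asserted limit. The matrix $2B(z^*,\cdot)$ is triangular, with diagonal entries $2s_k\le1/2$ and $1-2R(\xi_0)/|2c-1|<1$. Hence $F'(z)^{-1}\ge0$ for $0\le z\le z^*$.

Suppose that $0\le z\le z^*$ and $\beta:=-F'(z)^{-1}F(z)\ge0$, as holds for $z=0$. Put $N=F'(z)^{-1}B\ge0$ and $P(y)=\beta+N(y,y)$. Then

$$F(z+y)=F'(z)\big(y-P(y)\big),\qquad Q=I-\tfrac43N(\beta,\cdot).$$

So (5) gives $w^{(1)}=z+P(\beta)$, and each later substep replaces the increment $y$ by

$$y'=y+\big(I+2N(\beta,\cdot)\big)\big(P(y)-y\big).$$

If $\beta\le y\le P(y)$ and $y\le z^*-z$, then $P(y)\le y'\le P(P(y))$. Since $P$ is monotone on nonnegative vectors and fixes $z^*-z$, the vector $y'$ satisfies the same inequalities as $y$. They hold initially for $y=P(\beta)$.

At the new iterate $z+y$, the Newton correction is

$$\big(I+2F'(z+y)^{-1}B(y,\cdot)\big)\big(P(y)-y\big)\ge0.$$

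By induction the iterates increase and stay below $z^*$. Each increment is at least $\beta$, so $\beta\to0$ and the limit is $z^*$.

It remains to check that the full Jacobian is invertible on antisymmetric vectors. Let $y$ be an antisymmetric null vector at an iterate or at the limit. Define $H$ by (8), with $\sigma_j=2s_j$ evaluated at that point. The linearized equations give

$$-2y_2=H(y_2-y_1),\qquad (2u_2-1)y_2+2(y_2-y_1)=0.$$

Thus $y\ne0$ requires $(2u_2-1)H=4$. If $c\le0$, the left side is negative. If $c\ge1$, the inequalities $0\le z\le z^*$ make it at least $\Phi(\xi_0)>4$. So all these Jacobians are nonsingular. ∎

## 4 Generalized model

From now on $d\ge2$. A *cell* is a translate of $\{0,1\}^d$, and $c\sim c'$ means that two cells differ by a unit translation. Constants $C$ are independent of $n$.

**Lemma 1** *Let $u$ be a zero, $n\ge3$. Let $\chi$ be a function on cells that vanishes on cells not contained in $D_n$, and put $\psi(x)=\sum_{c\ni x}\chi(c)^2$. Then*

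$$\sum_x\psi|\delta u|^2\le C\sum_{c\sim c'}(\chi(c)-\chi(c'))^2. \tag{11}$$

*Moreover $u\ge0$ and $|\delta u|\le C$ in $D_n$, and $\operatorname{osc}_cu\le C(\max_c|\delta u|+\varepsilon)$ for every cell $c\subset D_n$. Every limit of zeros is a nonnegative supersolution.*

*Proof* The identity $\Delta_iu(x)+\Delta_iu(x+e_i)=\delta_iu(x+e_i)-\delta_iu(x)$ gives $\sum\psi\Delta_iu=\sum\gamma_i\delta_iu$, where

$$\gamma_i(x)=\sum_{c:\,x\in c\cap(c+e_i)}\big(\chi(c)^2-\chi(c+e_i)^2\big).$$

Summing over the same cells, we have $\gamma_i(x)^2\le2\psi(x)\sum(\chi(c)-\chi(c+e_i))^2$. Since $|\delta u|^2\le-\Delta u$, the Cauchy–Schwarz inequality yields (11). Taking for $\chi$ the indicator of one cell bounds $|\delta u|$. The maximum principle gives $u\ge0$.

If $x^i$ is the neighbour of $x\in c$ in direction $i$ within $c$, then $\Delta_iu(x)=2(u(x^i)-u(x))\pm\delta_iu(x)$. So the graph Laplacian of $u|_c$ is bounded by $C\max_c(|\Delta u|+|\delta u|)$. Its kernel consists of constants, and $|\Delta u|\le C|\delta u|+\varepsilon$. This proves the oscillation bound.

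With a smooth cutoff, (11) bounds $\delta u/(2h)$ in $L^2_{\rm loc}$. If $u\to U$, these quotients converge weakly to $\nabla U$. The last assertion follows from (3) by lower semicontinuity. ∎

### 4.1 Two dimensions

**Theorem 4** *Let $d=2$ and $0<a<\pi\sqrt2$. The zeros are uniformly bounded for large $n$. Every sequence of zeros with $n\to\infty$ has a subsequence converging in $L^1(\Omega)$ to a smooth solution of (4) in $\Omega$.*

*Proof* A logarithmic cutoff in (11) gives $|\delta u(x)|^2\le C/\log r$ when $x$ is at a large lattice distance $r$ from the boundary. By the oscillation bound, all increments of $u$ at $x$ tend to zero as $r\to\infty$, uniformly in $n$.

Fix $\Lambda>4$. For small $|\xi|$ we have $e^{\Lambda\xi}-1\ge\Lambda\xi+2\Lambda\xi^2$. By (2), there is therefore an $r_\Lambda$ such that

$$\Delta e^{\Lambda u}\ge\Lambda e^{\Lambda u}\big(\Delta u+2|\nabla u|^2\big)\ge-\Lambda\varepsilon e^{\Lambda u} \tag{12}$$

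at distance at least $r_\Lambda$ from the boundary.

In the remaining layer $u$ is bounded. Indeed, $u(2,x_2)=\delta_1u(1,x_2)\le C$, and similarly on the other sides. Also $u(y)\le4u(x)$ for $y\sim x\in D_n$, because $u$ is nonnegative and superharmonic.

Choose $\Lambda>4$ and $0<b<\pi$ with $\Lambda a^2/4<2b^2$, and put

$$\phi_b(x)=\prod_i\cos\big(b(hx_i-\tfrac12)\big). \tag{13}$$

For large $n$ we have $-\Delta\phi_b>\Lambda\varepsilon\phi_b$. By (12), the maximum of $e^{\Lambda u}/\phi_b$ is attained in the boundary layer. This proves the uniform bound.

Lemma 1 bounds the one-sided difference quotients in $L^2_{\rm loc}$, so compactness follows. Let $U$ be a limit and $v=e^{4U}$. Passing to the limit in (12), and then letting $\Lambda\downarrow4$, gives $\Delta v+a^2v\ge0$. The reverse inequality holds because $U$ is a bounded supersolution. Hence $v$ is smooth and $U$ solves (4). ∎

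### 4.2 A lattice defect in high dimension

We now construct a localized solution of the unforced scheme that acts as a point source. For $d\ge3$ and $D\subset\mathbb Z^d$, let $G_D$ be the Green operator of $-\Delta$ with zero values off $D$. Put

$$\|g\|_D=\sup G_D|g|,\qquad X_D=\{G_Dg:\|g\|_D<\infty\}.$$

In this subsection the subscript is omitted when $D=\mathbb Z^d$. Potential estimates of this kind are familiar for continuous equations with quadratic gradient terms (see Hansson et al. 1999).

For $y,z\in X_D$ we have $\|z\|_\infty\le\|\Delta z\|_D$ and

$$\big\||\nabla z|^2\big\|_D\le3\|z\|_\infty\|\Delta z\|_D,\qquad \|\delta y\cdot\delta z\|_D\le6\|\Delta y\|_D\|\Delta z\|_D. \tag{14}$$

For the first inequality, apply $G_{D'}$ to $|\nabla z|^2=\Delta(z^2)-2z\Delta z$, with $D'\subset D$ finite. Use $G_{D'}\Delta(z^2)\le\|z\|_\infty^2$ and let $D'\uparrow D$. The second follows from (2) and $\|fg\|_D^2\le\|f^2\|_D\|g^2\|_D$.

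**Lemma 2** *There is $d_0\ge5$ such that for every $d\ge d_0$ there is a function $W$ on $\mathbb Z^d$ with the following properties.*

*(a) The function $\nu_0=|\delta W|^2$ has a finite sum $\kappa>0$, and $W=G\nu_0$. In particular $\Delta W+|\delta W|^2=0$.*

*(b) Every bounded $z$ with $\|\Delta z\|<\infty$ and $L_Wz:=\Delta z+2\delta W\cdot\delta z=0$ is constant.*

*Proof* In this proof all constants are independent of $d$. Let $A_k$ be the set of points at $\ell^1$ distance $k$ from $A_0=\{0,1\}^d$, and let $\mathbf1_k$ be its indicator. We first show that

$$\|\mathbf1_0+\mathbf1_1+\mathbf1_2\|=O(1/d). \tag{15}$$

The continuous-time walk generated by $\Delta$ has independent coordinates. Consider the probability that one coordinate lies in $\{0,1\}$ at time $\tau$, maximized over starting points. It is $1-\tau+O(\tau^2)$ near $0$, less than $1$ for $\tau>0$, and $O(\tau^{-1/2})$ at infinity. So it is at most $(1+c\tau)^{-1/2}$ for some $c>0$.

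Split the coordinates into three nearly equal groups. At a point of $A_0\cup A_1\cup A_2$, all coordinates of some group lie in $\{0,1\}$. Thus the norm in (15) is at most $3\int_0^\infty(1+c\tau)^{-\lfloor d/3\rfloor/2}d\tau=O(1/d)$.

(a) We seek $W=\mathbf1_0+w$, where $w=Gg$ and $g$ is invariant under the symmetries of $A_0$. We have $\Delta\mathbf1_0+|\delta\mathbf1_0|^2=2\,\mathbf1_1$. On $A_0$, symmetry gives $\delta\mathbf1_0\cdot\delta w=g$. The equation for $W$ is therefore

$$g=2\,\mathbf1_1(1+\delta\mathbf1_0\cdot\delta w)+(1-2\,\mathbf1_0)|\delta w|^2.$$

On $A_1$ we have $|\delta\mathbf1_0\cdot\delta w|\le2\|g\|$. By (14) and (15), the right side is a contraction of a ball $\|g\|\le C/d$ when $d$ is large.

Summation by parts gives $\sum|\delta w|^2\le4\|g\|\,\|g\|_{\ell^1}$. So the iterates starting from $g=0$ stay bounded in $\ell^1$, and the fixed point is summable. Hence $W=G(-\Delta W)=G\nu_0$ with $\nu_0$ summable.

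The drop $\Theta$ of $W$ from $A_0$ to $A_1$ is $1+O(1/d)$. The equation on $A_0$ reads $d(\Theta^2-\Theta)=0$, so $\Theta=1$ exactly. In particular $\kappa>0$.

(b) Bounded harmonic functions are constant. After subtracting a constant, we may therefore assume $z\in X$, and we must show $z=0$.

The operator $L_W$ commutes with the reflections $x_i\mapsto1-x_i$. So we may assume that $z$ is odd under $j$ of them and even under the others. Let $\chi$ be the product of $\operatorname{sign}(x_i-\frac12)$ over the odd directions. Then $z=\lambda\chi$ on $A_0$ for some $\lambda$.

Let $D=\mathbb Z^d\setminus A_0$. By the strong Markov property, every $y\in X$ vanishing on $A_0$ belongs to $X_D$. For such $y$, (14), (15) and $G_D\le G$ give $\|\delta W\cdot\delta y\|_D=O(1/d)\|\Delta y\|_D$. Thus, for large $d$,

$$\|y\|_\infty\le\|\Delta y\|_D\le2\|L_Wy\|_D. \tag{16}$$

Put $y_0=3\chi\mathbf1_1/(d+2j)$. On $D$, counting neighbours gives

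$$L_W(\chi\mathbf1_0)=\big(3+O(1/d)\big)\chi\mathbf1_1,\qquad \Delta y_0=-3\chi\mathbf1_1+O(1/d)(\mathbf1_1+\mathbf1_2).$$

Hence $\|\Delta y_0\|_D=O(1/d)$ and $\|L_W(\chi\mathbf1_0+y_0)\|_D=O(d^{-2})$. By (16),

$$z=\lambda\big(\chi\mathbf1_0+y_0+O(d^{-2})\big)$$

uniformly on $\mathbb Z^d$.

For $x\in A_0$, let $x^i\in A_0$ and $\hat x^i\in A_1$ be its neighbours in direction $i$. Since $\Theta=1$,

$$0=L_Wz(x)=\sum_i\big(3z(x^i)-z(\hat x^i)-2z(x)\big)=\lambda\chi(x)\Big(d-6j-\frac{3d}{d+2j}+O(1/d)\Big).$$

If $\lambda\ne0$, this first gives $j=d/6+O(1)$, and then $d-6j=9/4+O(1/d)$. For large $d$ this is impossible, because $d-6j$ is an integer. So $\lambda=0$ and $z=0$. ∎

### 4.3 All limits in high dimension

We distribute about $n^{d-2}$ defects over the grid so that they add up to a prescribed source. This is analogous to the extra term produced by small holes in homogenization (Cioranescu and Murat 1982).

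**Theorem 5** *Let $d\ge d_0$ and $0<a<\pi\sqrt d$. A function is a limit of zeros of (3) if and only if it is a nonnegative supersolution. For each such function, approximating zeros can be chosen for all sufficiently large $n$.*

*Proof* Necessity is part of Lemma 1. For sufficiency, fix $0\le f\in C_c^\infty(\Omega)$ and let $v_f$ solve

$$\Delta v_f+a^2v_f+f=0\ \text{ in }\Omega,\qquad v_f=1\ \text{ on }\partial\Omega.$$

Steps 1–4 construct zeros converging to $\frac14\log v_f$ in $L^1(\Omega)$. Step 5 treats a general supersolution.

Now write $G_n=G_{D_n}$ and $\|\cdot\|=\|\cdot\|_{D_n}$. We use two standard facts (Lawler 1991, Theorems 1.5.4 and 1.7.1):

- $G_n(x,y)\le G(x,y)\le C(1+|x-y|)^{2-d}$. Consequently $\|\mathbf1_A\|\le C|A|^{2/d}$ for every finite set $A$.
- If a function is harmonic on a lattice ball of radius $r$, its increments at the centre are at most $C/r$ times its maximum modulus.

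*Step 1: the background.* Let $v$ solve $\Delta v+h^2(a^2v+f(hx))=0$ in $D_n$, with $v=1$ off $D_n$. The positive function (13), with $a^2<db^2<d\pi^2$, shows that $\Delta+a^2h^2$ obeys the maximum principle for large $n$. It also gives $1\le v\le C$. Thus $|\Delta v|\le Mh^2$ for a constant $M$.

Expansion in discrete sines shows that $v\to v_f$ in $L^2(\Omega)$, and that

$$\sum_{D_n}(\Delta_iv)^2\le\sum_{D_n}(\Delta v)^2\le Ch^4n^d. \tag{17}$$

We also have $|\nabla v|\le Ch$. To see this, extend $v-1$ oddly and $2n$-periodically in each variable. Subtract its reflection in a plane $x_i=\tau\in\mathbb Z+\frac12$. The difference is odd about $\tau$ and $\tau+n$, and its Laplacian is at most $2Mh^2$ in modulus. By the maximum principle, its modulus between these planes is at most

$$Mh^2\big[(x_i-\tau)(\tau+n-x_i)+\tfrac14\big].$$

At $x_i=\tau+\frac12$ this equals $Mh/2$, as required.

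By (17), $|\Delta_iv|>h^{3/2}$ at no more than $Chn^d$ points. Since $|\Delta_iv|\le Ch$ everywhere, it follows that $\|(\Delta_iv)^2\|\to0$.

Put $u^0=\frac14\log v$ and $\mu=h^2f(hx)/(4v)$. Taylor expansion and (2) give

$$-4(\varepsilon+\mu)=\frac{\Delta v}{v}=4\big(\Delta u^0+|\delta u^0|^2\big)+O\Big(h^3+\sum_i(\Delta_iv)^2\Big).$$

Hence

$$\|E(u^0)+\mu\|\to0. \tag{18}$$

Next let $L^0=\Delta+2\delta u^0\cdot\delta$ and $V=-\Delta v/v\ge0$. For $z\in X_{D_n}$,

$$(\Delta+V)(vz)=v\Delta z+\tfrac12\sum_i(\delta_iv\,\delta_iz+\Delta_iv\,\Delta_iz)=vL^0z+O\Big(\big(h^2+\sum_i|\Delta_iv|\big)|\nabla z|\Big).$$

By (14), the error has norm $o(1)\|\Delta z\|$. Apply $G_n$, use $G_n(Vv)=v-1$, and evaluate at a maximum point of $|z|$. This gives

$$\|z\|_\infty\le\|(\Delta+V)(vz)\|\le C\|L^0z\|+o(1)\|\Delta z\|.$$

Also $\|\Delta z\|\le\|L^0z\|+C(\|z\|_\infty\|\Delta z\|)^{1/2}$ by (14). Together these yield, for large $n$,

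$$\|\Delta z\|\le C\|L^0z\|. \tag{19}$$

*Step 2: placing the defects.* Divide the lattice into cubic blocks $B$ of side $\ell=\lfloor\sqrt n\rfloor$. In the middle half of each block choose $\lfloor\mu(B)/\kappa\rfloor$ *centres*, where $\mu(B)=\sum_B\mu$. Since $\mu(B)\le C\ell^dn^{-2}$ and $d>4$, all centres can be kept at mutual distance at least $cn^{2/d}$, with $c>0$. They lie at distance at least $cn$ from the boundary. Let $\omega$ be their indicator.

Fix $x$ and omit the centre nearest to it. By separation, the sum of $G(x,y)$ over the other centres within distance $r$ of $x$ is at most $Cr^2/n^2$. Hence $\sup G\omega\le C$, and

$$\|\nu*\omega\|\le C\|\nu\|_{\ell^1}\qquad(\nu\in\ell^1). \tag{20}$$

We claim that every $\nu\ge0$ with sum $\kappa$ satisfies

$$\limsup_{n\to\infty}\|G_n(\nu*\omega-\mu)\|_\infty\le\|G\nu\|_\infty. \tag{21}$$

By (20), we may assume that $\nu$ has finite support. Fix $\theta>0$. The blocks within distance $\theta n$ of $x$ contribute at most $\|G\nu\|_\infty+C\theta^2+o(1)$ in modulus.

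On any other block meeting the support of $\mu$, the function $G_n(x,\cdot)$ is $O_\theta(n^{2-d})$ and has oscillation $O_\theta(\ell n^{1-d})$. The masses of $\nu*\omega$ and $\mu$ on a block differ by less than $\kappa$, and their total masses are $O(n^{d-2})$. So these blocks contribute $O_\theta(\ell/n+n^2/\ell^d)=o(1)$. The estimates are uniform in $x$, and letting $\theta\to0$ proves (21).

*Step 3: an approximate zero.* Put

$$u^1=u^0+G_n(\nu_0*\omega-\mu).$$

For $\eta>0$, let $W_\eta=\max(W-\eta,0)$. It has finite support, because $W$ tends to zero at infinity. The function

$$\nu_\eta=\nu_0+\Delta W_\eta=-\Delta\min(W,\eta)$$

is nonnegative, has sum $\kappa$, and satisfies $G\nu_\eta\le\eta$. For large $n$,

$$u^1=u^0+Z+Y,\qquad Z=W_\eta*\omega,\qquad Y=G_n(\nu_\eta*\omega-\mu).$$

Below, $C$ is independent of $\eta$, and $o(1)$ refers to $n\to\infty$ with $\eta$ fixed. By (20), (21) and (14),

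$$\|\Delta Y\|\le C,\qquad\|Y\|_\infty\le\eta+o(1),\qquad\big\||\delta Y|^2\big\|\le C\eta+o(1). \tag{22}$$

The translates forming $Z$ are far apart. So $|\delta Z|^2=|\delta W_\eta|^2*\omega\le\nu_0*\omega$, and $Z$ and $\delta Z$ are supported on $o(n^d)$ points. Now

$$E(u^1)=\big(E(u^0)+\mu\big)+\big(|\delta W_\eta|^2-\nu_0\big)*\omega+2\delta u^0\cdot\delta Z+\delta(2u^0+2Z+Y)\cdot\delta Y.$$

The first term has norm $o(1)$ by (18). The second has norm at most $C\sum(\nu_0-|\delta W_\eta|^2)$, which tends to zero with $\eta$ by dominated convergence. The third has norm $o(1)$ by Cauchy–Schwarz, since $|\delta u^0|\le Ch$ and $\|h^2\mathbf1_A\|\to0$ when $|A|=o(n^d)$. The fourth has norm at most $C\sqrt\eta+o(1)$ for $\eta\le1$, by (22).

As $u^1$ does not depend on $\eta$, we conclude that $\|E(u^1)\|\to0$. The same decomposition gives $u^1-u^0\to0$ in $L^1(\Omega)$.

*Step 4: correction to an exact zero.* Let $L=\Delta+2\delta u^1\cdot\delta$. We claim that, for large $n$,

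$$\|\Delta z\|\le C\|Lz\|\qquad(z\in X_{D_n}). \tag{23}$$

Otherwise there are $z_n$, along a subsequence, with $\|\Delta z_n\|=1$ and $\|Lz_n\|\to0$. Translate an arbitrary centre to the origin for each $n$. A subsequence of the translated $z_n$ converges pointwise to a bounded function $z$.

By (22), the translates of $\delta u^1$ converge pointwise to $\delta W$, so $L_Wz=0$. The translated domains exhaust $\mathbb Z^d$, so Fatou's lemma gives $\|\Delta z\|_{\mathbb Z^d}\le1$. By Lemma 2(b), $z$ is constant.

Since the centres were arbitrary, $\delta z_n\to0$ uniformly on the support of $\delta Z$. Thus $\|\delta Z\cdot\delta z_n\|\to0$ by (20). Using (19) and (22), we obtain

$$1\le C\|Lz_n-2\delta Z\cdot\delta z_n-2\delta Y\cdot\delta z_n\|\le C\sqrt\eta+o(1).$$

This is false for small $\eta$, which proves (23).

In particular the square matrix $L$ is invertible. By (14) and (23), the map

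$$z\mapsto-L^{-1}\big(E(u^1)+|\delta z|^2\big)$$

is a contraction of a ball $\|\Delta z\|\le C\|E(u^1)\|$ for large $n$. Its fixed point gives a zero $u^1+z$ with $\|z\|_\infty\to0$. These zeros converge to $\frac14\log v_f$.

*Step 5: general supersolutions.* Let $U\ge0$ be a supersolution, and now let $v=e^{4U}$. For $k\ge1$ put $\Gamma_k(s)=1+4\int_0^s\min(e^{4\tau},k)\,d\tau$. Test the inequality for $U$ with $\zeta\,\Gamma_k'(U)$, where $0\le\zeta\in C_c^\infty(\Omega)$. Since $\Gamma_k''\le4\Gamma_k'$, this gives

$$-\Delta\Gamma_k(U)\ge a^2\min(v,k).$$

The functions $\Gamma_k(U)$ increase to $v$, which is finite almost everywhere. So $v$ has a superharmonic representative, and $-\Delta v\ge a^2v$. If $\mathcal G$ is the Green operator of $\Omega$, the Riesz decomposition of $v-1\ge0$ gives

$$v=1+a^2\mathcal Gv+s,$$

with $s$ nonnegative and superharmonic.

Let $\phi(y)=\prod_i\sin\pi y_i$. The sine series of the heat kernel at large times gives $\mathcal G(x,y)\ge c\phi(x)\phi(y)$. As $\mathcal Gv$ is finite somewhere, $v$ and $s$ belong to $L^1(\phi\,dy)$. On this space $a^2\mathcal G$ has norm $a^2/(d\pi^2)<1$.

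The function $s$ is an increasing limit of Green potentials of compactly supported positive measures, obtained by balayage on an exhaustion of $\Omega$. Mollifying these measures gives $0\le f_j\in C_c^\infty(\Omega)$ with $\mathcal Gf_j\to s$ in $L^1(\phi\,dy)$. Therefore

$$v_{f_j}=(I-a^2\mathcal G)^{-1}(1+\mathcal Gf_j)\to v$$

in that space. The logarithm is Lipschitz on $[1,\infty)$, so $\frac14\log v_{f_j}\to U$ there as well. Choosing $j=j(n)\to\infty$ slowly enough completes the proof. ∎

## 5 Numerical results

Example 5 of Sharma and Kumar (2022) has $a=2$ and $n=51$, so that $u=t$ and $\varepsilon=1/2601$. We use the stated condition $t(1)=0$, which is the one satisfied by their reported vector. The hypothesis of Theorem 3 can be checked by hand.

Let $\tan\gamma=1/25$ and $b_j=\tan(j\gamma)/100$. Then $b_j<0.015$ for $0\le j\le24$. For $j<24$,

$$b_{j+1}-b_j=\tfrac1{2500}+4b_jb_{j+1}\ge\varepsilon+(b_j+b_{j+1})^2,$$

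because $(b_{j+1}-b_j)^2<2\cdot10^{-6}<\frac1{2500}-\varepsilon$. By (10), the symmetric core exists and $p_{26-j}\le b_j$. Hence $R(\xi_0)>0.46$ and $m_j>0.88$, so

$$\Phi(\xi_0)>2(0.46)\cdot2\,(0.88+0.88^2+0.88^3)>4.$$

This system of 50 equations therefore has exactly four real zeros. From the published initial vector $(2,\dots,2)$, every $M_q$ converges to the spurious zero $u^+$. From the zero vector, every $M_q$ converges to $u^-$.

The published digits agree with Theorem 1. They give $u_2^+\approx0.9719$, so $u^+-u^-\approx0.9438$. Subtracting this from the largest published entry $1.0976$ leaves $0.1538$. The maximum of the exact solution is $-\frac14\log\cos1\approx0.1539$.

## 6 Conclusions

In one dimension the central difference system for (1) has at most four real zeros for $n\ge5$. When it has four, the Newton–Jarratt-like methods converge with their full order to a spurious zero from every constant vector with entries $t_k\ge4/a^2$. A small residual and the expected order of convergence therefore do not show that the model has been solved.

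For $0<a<\pi\sqrt d$, limits of zeros satisfy the differential equation when $d\le2$. For $d\ge d_0$ they fill the whole set of nonnegative supersolutions. We have not computed $d_0$. Whether limits must satisfy the equation for $3\le d<d_0$, and which boundary values can occur for $d=2$, remain open.
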